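# A Barrier for Unified Coding Theorems with Finitely Many Information Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the unified coding theorem of Lee and Chung can be improved by other single-letter bounds. We consider networks with a state known to all nodes, and bounds that test a fixed number of information terms, each averaged over that state. The terms, the auxiliary alphabets and the underlying codes are arbitrary. Suppose that such a bound is valid and that its test is a finite union of convex conditions, such as systems of linear inequalities. We show that it gives rate zero on a three-node binary-input network of capacity $\eta^2/2$ whenever the non-erasure probability $\eta$ is below a threshold depending on the bound. Below the same threshold, for every $k$, its $k$-letter extension misses capacity and does no better than that of the Lee–Chung theorem.

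Without convexity, the best fraction of capacity that $d\le D+1$ averaged terms can certify on an explicit network with $2D$ states lies between $(d-1)/D$ and $(d+1)/D$. Without averaging, we treat every valid theorem that uses the Lee–Chung factorization, a fixed number of auxiliary variables, and finitely many strict homogeneous linear entropy inequalities. Each gives an arbitrarily small rate on some three-node networks of arbitrarily large capacity.

## I. Introduction

Achievability results for networks are usually stated in single-letter form: one chooses auxiliary random variables for one use of the network and checks inequalities among information terms. Lee and Chung [1] brought a large part of these results under one theorem, which holds for every acyclic discrete memoryless network (ADMN). They suggested extending it to other strategies, structured codes in particular, and cautioned that the resulting expression might be complicated. This raises a question about all such extensions at once. How close to capacity can one theorem come if it must hold for every network with a given number of nodes?

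Many earlier negative results concern particular codes. Linear codes beat random binning in the problems of Körner and Marton [2] and of Philosof and Zamir [3], and Padakandla and Pradhan [4] turned the latter gain into a general bound. Shirani and Pradhan [5] proved a class of single-letter code ensembles suboptimal. The Zhang–Berger bound, a special case of [1], was recently improved by using two letters [6]. These results leave room for a better single-letter bound built from other codes.

The question of which problems have any single-letter solution was raised by Körner [7]. Agarwal [8] excluded certain formulas with bounded auxiliary alphabets for channels with memory, and Watanabe [9] found a structural obstruction for hidden Markov entropy rates. When the alphabets are unbounded, as in [1], there are also positive results. Li [10] expressed general capacity regions using nested quantifiers, and Salek and Smith [11] characterized the broadcast capacity region with a fixed number of auxiliary variables.

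In this paper, we prove limits that depend only on the form of a bound. They hold for memoryless networks with as few as three nodes and need no cardinality bounds.

- **Convex averaged bounds.** Consider a valid bound that tests finitely many state-averaged terms against a finite union of convex sets. On our networks with one sufficiently small non-erasure probability, it cannot beat [1], for any number of letters. On one such network it gives zero although the capacity is positive (Theorem 2).
- **Arbitrary averaged bounds.** On an explicit network with $2D$ states, a valid bound with $d$ averaged terms gives at most a fraction $(d+1)/D$ of capacity. For $d\le D+1$, the fraction $(d-1)/D$ is attained (Theorem 3).
- **Linear bounds without averaging.** A valid theorem with the factorization of [1], a fixed number of auxiliary variables, and finitely many strict homogeneous linear inequalities gives at most $\epsilon$ on some network of capacity at least $1/\epsilon$ (Theorem 4 and Corollary 2).

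Table I compares these statements with the closest earlier ones.

**Table I. Negative results on single-letter bounds**

| Work | Class treated | Model | Conclusion |
|---|---|---|---|
| [3] | Random binning | Memoryless | Below capacity |
| [5] | A class of code ensembles | Memoryless | Suboptimal |
| [8] | Formulas with bounded alphabets | With memory | Not exact |
| Theorem 2 | All valid convex averaged bounds | Memoryless | Zero at positive capacity |

The proofs have two ingredients. The first is a family of networks whose capacity is an optimal matching between channel uses. The second is a splicing argument: we cut certificates for several networks into pieces and reassemble them into a certificate for a network whose pieces do not match.

Several ideas are borrowed. The networks are relatives of the doubly dirty multiple access channel [3]. Keys cancel around a ring as in Chaum's protocol [12], and the gain from pairing channel states is known from [13], [14]. The splicing resembles a fooling-set argument [15]. It is carried out with Tverberg's theorem [16] and with the rounding step of Beck and Fiala [17].

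Section II defines the networks and the bounds, and Section III finds the capacity. Section IV proves the main theorem. Sections V and VI remove convexity and averaging, respectively, and Section VII concludes.

### A. Notation

We write $[i:j]=\{i,\ldots,j\}$, $U_G=(U_j:j\in G)$ and $G[j]=\{i\in G:i<j\}$. For sets $A_j$, we write $A_G=\bigcup_{j\in G}A_j$. Alphabets are finite, logarithms are binary, and $\oplus$ is addition modulo two.

## II. Framework

In an $N$-node ADMN [1], the nodes act in order. Node $k$ receives a block $Y_k^n$, generated memorylessly by $p(y_k|y^{k-1},x^{k-1})$, and maps the whole block to $X_k^n$. We let node 1 hold, in addition, a message for node $N$, and denote the capacity by $C$.

### A. A three-node scenario

In each use, all three nodes see a uniform state $T\in\{1,2\}$. Node $T$ sends a bit $X$, and the other sender sees a fresh uniform key bit $K$. Node 3 receives $X\oplus K$ with probability $\eta$, and an erasure otherwise.

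One use alone shows node 3 only noise. Now pair a use in state 1, with key $K$, and a use in state 2, with key $K'$. Node 1 knows $K'$ and sends $\beta\oplus K'$, where $\beta$ is a data bit. Node 2 knows $K$ and sends it. If neither output is erased, their sum is $\beta$. Hence the rate $\eta^2/2$ is achievable.

### B. General scenarios

Let $m=N-1\ge2$, and arrange the senders $1,\ldots,m$ in a cycle. A *slot* $e$ has an owner in $[1:m]$ and a *reliability* $\eta_e\in(0,1]$. The owner sends a bit $X(e)$, and the next sender in the cycle sees a uniform key bit $K(e)$. Node $N$ receives
$$Z(e)=X(e)\oplus K(e)$$
with probability $\eta_e$, and an erasure otherwise. All keys and erasures are independent.

A *ring network* $\mathcal N$ consists of a state pmf $p(t)$ and a finite, possibly empty, slot set $\mathcal L_t$ for each state. In each use, $T\sim p$ is shown to all nodes and the slots in $\mathcal L_T$ are operated. Let $S_j$ denote the keys seen by sender $j$, and let $S=(S_1,\ldots,S_m)$. Apart from the message, $Y_j=(T,S_j)$. No sender's observation depends on any input, so this is an ADMN.

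Taking $k$ uses as one gives another ring network $\mathcal N^k$. We call a ring network *$\eta$-uniform* if all its slots have reliability $\eta$. The *basic network* $\mathcal B_\eta$ has $T$ uniform on $[1:m]$ and one slot, of reliability $\eta$, owned by sender $T$. Section II-A describes the case $m=2$.

### C. Averaged bounds

Fix $N$. An *averaged bound with $d$ terms* consists of

1. a set $\Phi(\mathcal L)\subseteq\mathbb R^d$ for each slot set $\mathcal L$, and
2. a test set $\mathcal K\subseteq\mathbb R^d\times\mathbb R$.

It *certifies* the rate $R$ on $\mathcal N$ if there are $\phi_t\in\Phi(\mathcal L_t)$ such that
$$\Big(\sum_t p(t)\phi_t,\ R\Big)\in\mathcal K. \tag{1}$$

Typically $\Phi(\mathcal L)$ lists the values that the information terms take as the auxiliary variables vary, but we assume nothing about it. It may involve alphabets of any size, algebraic constraints, virtual nodes, or quantities other than entropies.

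The bound is *convex* if $\mathcal K$ is a finite union of convex sets. It is *valid* if it certifies no rate above capacity on any $N$-node ring network. Every correct achievability theorem of the form (1) is valid. The *$k$-letter extension* of a bound certifies $R$ on $\mathcal N$ if the bound certifies $kR$ on $\mathcal N^k$.

### D. Examples

**Example 1 (Linear inequalities).** Take a finite system of linear inequalities in $R$, auxiliary rates, and information terms conditioned on $T$, with the pmf chosen separately in each state. This is the form obtained by using $T$ for coded time sharing. Eliminating the auxiliary rates leaves a convex $\mathcal K$. Further time sharing replaces each $\Phi(\mathcal L)$ by its convex hull.

**Example 2 (Coset codes [4]).** For $N=3$ and a fixed finite field, the rate $R$ is achievable if
$$R<\min_{j=1,2}H(V_j|Y_j)-H(V_1+V_2|Y_3) \tag{2}$$
for some $p(v_1,x_1|y_1)p(v_2,x_2|y_2)$. Each $Y_k$ contains $T$, so (2) is already a convex averaged bound with three terms.

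**Example 3 (Two nodes [18]).** The Gelfand–Pinsker capacity is $\max\,[H(U|Y_1)-H(U|Y_2)]$. When both nodes see $T$, this is one averaged term. Our results therefore have no two-node analogue.

## III. Capacity of Ring Networks

Given $\mathcal L$, sort the slots of each sender by decreasing reliability. If every sender has an $i$-th slot, call these $m$ slots *round* $i$. The *weight* of a round is the product of its reliabilities. Let $\pi(\mathcal L)$ be the total weight of the rounds.

Let $n_j(\mathcal L,s)$ count the slots of sender $j$ with reliability above $s$. Then $\min_j n_j(\mathcal L,s_j)$ counts the rounds whose $j$-th reliability exceeds $s_j$ for every $j$. Hence
$$\pi(\mathcal L)=\int_{[0,1]^m}\min_j n_j(\mathcal L,s_j)\,ds. \tag{3}$$
Define $\Pi(\mathcal N)=\mathrm E\,\pi(\mathcal L_T)$, and let $\eta_{\max}$ be the largest reliability in $\mathcal N$. Our converses rest on the following lemma, proved in Appendix A.

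**Lemma 1.** Let $Q$ determine $T$, and let the keys be independent and uniform given $Q$. Suppose that the pairs $(X_j,S_j)$, $j\in[1:m]$, are independent given $(Q,V)$, and that the erasures are independent of $(Q,V,X^m,S)$ given $T$. Then
$$I(V;Y_N|Q)\le\Pi(\mathcal N)+\eta_{\max}\,I(V;S|Q).$$

**Theorem 1.** Every ring network satisfies
$$C(\mathcal N)=\lim_{k\to\infty}\frac{\Pi(\mathcal N^k)}k=\int_{[0,1]^m}\min_j\,\mathrm E\,n_j(\mathcal L_T,s_j)\,ds. \tag{4}$$

**Remark 1.** Suppose that node 1 observes a memoryless source $M$ that is independent of the keys given $T$. The converse below also shows that lossless delivery of $M^n$ requires $H(M|T)\le C(\mathcal N)$.

*Proof of Theorem 1.* By (3), the law of large numbers and bounded convergence, $\Pi(\mathcal N^k)/k$ tends to the integral in (4). By Jensen's inequality, it never exceeds that integral.

For achievability, give node 1 independent uniform bits $\beta=(\beta_i)$. In round $i$, each sender transmits the key of the preceding sender's slot, and node 1 adds $\beta_i$. Every key occurs twice in the sum of the $m$ outputs, so this sum is $\beta_i$. The resulting memoryless channel has $I(\beta;Y_N)\ge\Pi(\mathcal N)$. Applying the scheme to $\mathcal N^k$ gives $C(\mathcal N)\ge\Pi(\mathcal N^k)/k$.

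For the converse, take a code of length $n$. Apply Lemma 1 to $\mathcal N^n$, with $Q=T^n$ and $V$ the message or source block. Since $I(V;S|Q)=0$, we get $I(V;Y_N^n|T^n)\le\Pi(\mathcal N^n)$. Fano's inequality completes the proof. ∎

The next lemma limits the gain from matching slots of different reliabilities.

**Lemma 2.** Suppose that all reliabilities in $\mathcal N$ lie among $\eta_1>\cdots>\eta_D$, and put $\eta_{D+1}=0$. Let $c_{a,j}$ be the mean number of slots with owner $j$ and reliability $\eta_a$. Then
$$0\le C(\mathcal N)-\sum_a\eta_a^m\min_j c_{a,j}\le\sum_a\eta_a^{m-1}\eta_{a+1}\sum_j c_{a,j}.$$

*Proof.* The integrand in (4) is at least $\sum_a(\min_j c_{a,j})\prod_j\mathbb 1\{s_j<\eta_a\}$. Integration gives the first inequality.

For the second, consider the rounds of $\mathcal N^k$. The mean number of rounds whose reliabilities all equal $\eta_a$ is at most $k\min_j c_{a,j}$, and each has weight $\eta_a^m$. Charge every other round to one of its most reliable slots. If that slot has reliability $\eta_a$, the charge is at most $\eta_a^{m-1}\eta_{a+1}$. No slot is charged twice. Divide the mean total weight by $k$ and use Theorem 1. ∎

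The unified coding theorem attains exactly the rate of matching within one use. Appendix B states that theorem, including its reading in one degenerate case, and proves the following.

**Proposition 1.** On a ring network $\mathcal N$, the supremum of the rates given by [1, Theorem 1], over all numbers of codebooks and all coding parameters, is $\Pi(\mathcal N)$.

## IV. Barrier Theorem

We now show that no valid convex averaged bound improves on Proposition 1 when the slots share a small reliability.

**Theorem 2.** Fix $N\ge3$. For every valid convex averaged bound, there is $\eta_0>0$ such that the bound certifies no rate above $\Pi(\mathcal N)$ on any $\eta$-uniform ring network $\mathcal N$ with $\eta\le\eta_0$.

**Remark 2.** The threshold does not depend on the number of states or slots, so one threshold serves all $k$-letter extensions. It must depend on the bound. Indeed, fix $\theta\in(0,1]$ and let $c_j$ be the mean number of slots of sender $j$ with reliability at least $\theta$. By (4), the convex bound $R\le\theta^m\min_jc_j$ is valid, and it is tight on $\mathcal B_\theta$.

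We use Tverberg's theorem [16]: any $(m-1)(q+1)+1$ points of $\mathbb R^q$ can be partitioned into $m$ classes whose convex hulls have a common point. For $m=2$ this is Radon's theorem.

*Proof of Theorem 2.* Suppose that the claim fails. Then one convex piece of $\mathcal K$ gives violations at arbitrarily small reliabilities, so we may take $\mathcal K$ to be convex.

*1) Choice of networks.* Put $q=m(d+2)+1$ and $D=(m-1)(q+1)+1$. Choose networks $\mathcal N_1,\ldots,\mathcal N_D$ in turn. The network $\mathcal N_a$ is $\eta_a$-uniform, with state pmf $p_a$, slot sets $\mathcal L_{a,t}$, and mean number of slots $w_a$. It has a certificate
$$(\phi_a,R_a)\in\mathcal K,\qquad\phi_a=\sum_tp_a(t)\phi_{a,t},\qquad\Delta_a:=R_a-\Pi(\mathcal N_a)>0.$$
At each step we take the next reliability so small that
$$\eta_{a+1}<\eta_a,\qquad m\,w_a\eta_{a+1}<\Delta_a. \tag{5}$$
With $\eta_{D+1}=0$, this holds for every $a\in[1:D]$.

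*2) Cutting.* Partition the states of $\mathcal N_a$ into sets $\mathcal T_{a,1},\ldots,\mathcal T_{a,m}$ such that sender $j$ owns the fewest slots in each state of $\mathcal T_{a,j}$. Ties are broken arbitrarily. Define
$$u_{a,j}=\sum_{t\in\mathcal T_{a,j}}p_a(t)\,\big(1,\ \phi_{a,t},\ \pi(\mathcal L_{a,t})\big)\in\mathbb R^{d+2}.$$
Apply Tverberg's theorem to the $D$ points $(u_{a,1},\ldots,u_{a,m},\Delta_a)\in\mathbb R^q$. We obtain a partition $I_1,\ldots,I_m$ of $[1:D]$ and weights $\lambda_a\ge0$, summing to one on each class, such that
$$\sum_{a\in I_j}\lambda_a(u_{a,1},\ldots,u_{a,m},\Delta_a)=(\bar u_1,\ldots,\bar u_m,\bar\Delta) \tag{6}$$
does not depend on $j$.

*3) Splicing.* Form a ring network $\mathcal N^*$ as follows. For each $j$, each $a\in I_j$ and each $t\in\mathcal T_{a,j}$, include a state $(a,t)$ with probability $\lambda_ap_a(t)$ and slot set $\mathcal L_{a,t}$. Give this state the vector $\phi_{a,t}$. By (6),
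$$\sum_j\sum_{a\in I_j}\lambda_au_{a,j}=\sum_j\bar u_j=\sum_{a\in I_1}\lambda_a\big(1,\phi_a,\Pi(\mathcal N_a)\big)=:(1,\bar\phi,\bar\Pi). \tag{7}$$
Thus the probabilities sum to one and the averaged vector of $\mathcal N^*$ is $\bar\phi$. Convexity gives
$$(\bar\phi,\ \bar\Pi+\bar\Delta)=\sum_{a\in I_1}\lambda_a(\phi_a,R_a)\in\mathcal K.$$
The bound therefore certifies $\bar\Pi+\bar\Delta$ on $\mathcal N^*$.

*4) Capacity of the spliced network.* Let $c_{a,j}$ be the mean slot counts of $\mathcal N^*$. For $a\in I_j$, the definition of $\mathcal T_{a,j}$ gives
$$\eta_a^mc_{a,j}=\lambda_a\sum_{t\in\mathcal T_{a,j}}p_a(t)\pi(\mathcal L_{a,t}).$$
By (7), these quantities sum to $\bar\Pi$. Moreover, $\sum_ic_{a,i}\le\lambda_aw_a$. Lemma 2 and (5) now yield
$$C(\mathcal N^*)\le\bar\Pi+\sum_a\lambda_aw_a\eta_{a+1}<\bar\Pi+\frac1m\sum_a\lambda_a\Delta_a=\bar\Pi+\bar\Delta.$$
This contradicts validity. ∎

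**Corollary 1.** Fix a valid convex averaged bound and $\eta\le\eta_0$. The basic network has capacity $\eta^m/m$. For every $k$, the $k$-letter extension of the bound certifies on $\mathcal B_\eta$ at most
$$\frac{\eta^m}{k}\,\mathrm E\min_j\tau_j<\frac{\eta^m}m, \tag{8}$$
where $\tau_j$ counts the occurrences of state $j$ in $k$ uses. The left side is zero for $k\le N-2$. For $N=3$, its distance from capacity is
$$\eta^2\,2^{-k}\binom{k-1}{\lfloor k/2\rfloor}\sim\frac{\eta^2}{\sqrt{2\pi k}}.$$

*Proof.* The capacity follows from (4). The network $\mathcal B_\eta^k$ is $\eta$-uniform and has $\Pi(\mathcal B_\eta^k)=\eta^m\,\mathrm E\min_j\tau_j$, so Theorem 2 applies. We have $\min_j\tau_j\le k/m$, with strict inequality with positive probability, and $\min_j\tau_j=0$ if $k<m$. For $m=2$, use $\min(\tau_1,\tau_2)=k/2-|\tau_1-k/2|$, the mean deviation of the binomial distribution, and Stirling's formula. ∎

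By Proposition 1, the $k$-letter extension of [1] attains the left side of (8) as a supremum.

**Example 4 (The threshold for coset codes).** For (2), the largest threshold is $\eta_0=1/2$ over the binary field, and this threshold works for every field.

Write $V=(V_1,V_2)$. Conditional independence gives $H(V_1+V_2|T)\ge H(V_j|T)$ for each $j$. So, on an $\eta$-uniform network, the right side of (2) is at most
$$I(V;Y_3|T)-\max_jI(V_j;S_j|T)\le\Pi(\mathcal N)+(\eta-\tfrac12)I(V;S|T),$$
by Lemma 1. Conversely, on $\mathcal B_\eta$, let $V_j$ be sender $j$'s uniform input if it owns the slot, and the key otherwise. Then (2) gives $\eta-1/2$.

## V. Bounds Without Convexity

Convexity cannot be dropped from Theorem 2. Let $N=3$, let $w_j$ be the mean number of slots of sender $j$, and let $v_j$ be the mean sum of their reliabilities. Applying $\min(x,y)=xy/\max(x,y)$ in (4) shows that
$$R\le\frac{v_1v_2}{\max(w_1,w_2)}$$
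is valid, where $0/0=0$. This four-term bound is tight on every $\mathcal B_\eta$.

A network that mixes many reliabilities defeats such bounds too. Let $\mathcal A_D$ be the three-node ring network with states $(a,j)\in[1:D]\times[1:2]$. State $(a,j)$ has one slot, with owner $j$ and reliability $\eta_a=(2D)^{-a}$. Its probability is $p_a=\gamma\eta_a^{-2}$, where $\gamma$ normalizes the pmf.

**Theorem 3.** Let $d,D\ge1$.

1. Suppose that an averaged bound with $d$ terms certifies $R$ on $\mathcal A_D$. Then it also certifies $R$ on a network that differs only in its state pmf and has capacity at most $\frac{d+1}D\,C(\mathcal A_D)$. In particular, a valid bound has $R\le\frac{d+1}D\,C(\mathcal A_D)$.
2. If $d\le D+1$, some valid convex averaged bound with $d$ terms certifies $\frac{d-1}D\,C(\mathcal A_D)$ on $\mathcal A_D$.

**Remark 3.** Here one network serves for all bounds. Its inputs are binary and its other alphabets have size $O(D)$. A constant fraction of capacity thus requires a number of averaged terms linear in the alphabet size.

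**Remark 4.** The first assertion does not assume validity, so it also applies to outer bounds. If a formula of the form (1) admits every rate up to capacity, then on some network it admits a positive rate that is at least $D/(d+1)$ times the capacity.

*Proof of Theorem 3.* Both senders have mean slot count $c(s)=\sum_ap_a\mathbb 1\{\eta_a>s\}$. By (4),
$$C(\mathcal A_D)=\iint c(\max(s_1,s_2))\,ds_1\,ds_2=\sum_ap_a\eta_a^2=D\gamma.$$

For part 1, let $\phi_{a,j}$ be the vectors of a certificate. The polytope
$$\Big\{z\in[-1,1]^D:\ \sum_az_ap_a(\phi_{a,1}-\phi_{a,2})=0\Big\}$$
contains $0$, so it has a vertex $z$. At most $d$ coordinates of $z$ lie in $(-1,1)$. Otherwise the $d$ equations would have a nonzero solution supported on those coordinates, and $z$ could move along it in both directions.

Give states $(a,1)$ and $(a,2)$ the probabilities $p_a(1+z_a)$ and $p_a(1-z_a)$. The total probability and the average in (1) are unchanged, so $R$ is still certified. By Lemma 2, the new capacity is at most
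$$\gamma\sum_a(1-|z_a|)+\sum_{a<D}2p_a\eta_a\eta_{a+1}\le d\gamma+\gamma.$$

For part 2, let $x_{a,j}(\mathcal L)$ be $\eta_a^2$ times the number of slots in $\mathcal L$ with owner $j$ and reliability $\eta_a$. Let $\Phi(\mathcal L)$ consist of the single vector with coordinates
$$\phi^{(a)}=x_{a,1}-x_{a,2}\quad(a<d),\qquad\phi^{(d)}=\sum_{a<d}(x_{a,1}+x_{a,2}).$$
Use the convex test $2R\le\phi^{(d)}-\sum_{a<d}|\phi^{(a)}|$. The largest certified rate is $\sum_{a<d}\min_j\mathrm E\,x_{a,j}(\mathcal L_T)$. By Lemma 2, this is at most the capacity of any ring network. On $\mathcal A_D$ it equals $(d-1)\gamma$. ∎

## VI. Bounds Without Averaging

The inequalities in [1] contain entropies that are not conditioned on the state, and these are not averages over $T$. In this section, we show that such terms gain at most a constant multiple of $H(T)$.

A *linear bound* has a fixed finite list of random variables with unrestricted finite alphabets. For each slot set $\mathcal L$, it has a class $\mathcal P(\mathcal L)$ of joint pmfs of these variables. We require closure under independent products: if $P\in\mathcal P(\mathcal L)$ and $P'\in\mathcal P(\mathcal L')$, then pairing corresponding variables in $P\times P'$ gives a member of $\mathcal P(\mathcal L\sqcup\mathcal L')$.

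On a ring network, choose any $P_t\in\mathcal P(\mathcal L_t)$. Let $h$ be the vector of all joint entropies of the variables and $T$ under $p(t)P_t$. The bound certifies $R$ if $(h,R)\in\mathcal G$, where $\mathcal G$ is a fixed finite union of open convex cones. Validity is defined as before.

**Example 5 (Theorems of the Lee–Chung form).** Fix the number of auxiliary variables and the sets $W_k,D_k$ in the factorization
$$\prod_{k=1}^Np(y_k|y^{k-1},x^{k-1})\,p(u_{W_k}|u_{D_k},y_k)\,\mathbb 1\{x_k=x_k(u_{D_k},u_{W_k},y_k)\}. \tag{9}$$
Take any finite system of strict homogeneous linear inequalities in the joint entropies and in nonnegative auxiliary rates. Suppose that, for every $N$-node ADMN, the system implies that the marginal of (9) on $(X^N,Y^N)$ is achievable in the sense of [1].

Let $\mathcal P(\mathcal L)$ consist of the pmfs (9) for $\mathcal L$ in which node 1 also observes an independent source $M$ and $X_N=M$. Symbols may be labeled arbitrarily, and inputs may have components that the channel ignores. These classes are closed under products. Every $p(t)P_t$ again has the form (9), because all nodes see $T$.

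Add the inequality $R<H(M|T)$ and eliminate the auxiliary rates. The result is a linear bound, and it is valid by Remark 1. Its supremum is at least every message rate that the assumed theorem gives.

**Theorem 4.** Fix $N\ge3$. For every valid linear bound, there are $\eta_0>0$ and $c<\infty$ such that every rate certified on an $\eta$-uniform ring network $\mathcal N$ with $\eta\le\eta_0$ satisfies
$$R\le\Pi(\mathcal N)+c\,H(T).$$

*Proof.* The cones can be treated separately, so let $\mathcal G$ be one open convex cone. If it certifies nothing, we are done. Otherwise fix a certificate $(h^\circ,R^\circ)\in\mathcal G$ on some ring network $\mathcal N^\circ$, and let $w^\circ$ be the mean number of slots of $\mathcal N^\circ$. Validity gives $R^\circ\le w^\circ$. Choose $\rho>0$ such that $(h^\circ+v,R^\circ)\in\mathcal G$ whenever $\|v\|_\infty\le\rho$.

Define a convex averaged bound as follows. Let $\Phi(\mathcal L)$ consist of the entropy vectors of the members of $\mathcal P(\mathcal L)$, with $T$ constant, and let
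$$\mathcal K=\{(x,R):(x+\lambda h^\circ,\ R+\lambda w^\circ)\in\mathcal G\text{ for some }\lambda\ge0\}.$$
For pmfs $P_t$, the averaged vector $x$ lists the joint entropies conditioned on $T$. Hence
$$\|h-x\|_\infty\le H(T). \tag{10}$$

We first show that this averaged bound is valid. Suppose that it certifies $R$ on $\mathcal N$, using pmfs $P_t$ and a number $\lambda$. Let $\mathcal M_L$ be the ring network that draws $T$ once and operates $L$ copies of $\mathcal L_T$, in parallel with $\lfloor\lambda L\rfloor$ independent copies of $\mathcal N^\circ$. Use the product pmfs on $\mathcal M_L$. By (10), applied to the first part, their entropy vector $h_L$ is within $H(T)$ of $Lx+\lfloor\lambda L\rfloor h^\circ$. Thus $h_L/L\to x+\lambda h^\circ$.

Since $\mathcal G$ is an open cone, the linear bound certifies $L(R+\lambda w^\circ)$ on $\mathcal M_L$ for large $L$. On the other hand, (4) gives $C(\mathcal M_L)\le L\,C(\mathcal N)+\lambda Lw^\circ$. Hence $R\le C(\mathcal N)$.

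Now let $(h,R)\in\mathcal G$ be any certificate of the linear bound, and put $\lambda=H(T)/\rho$. If $\lambda>0$, then (10) gives
$$(x+\lambda h^\circ,\ R+\lambda R^\circ)=(h,R)+\lambda\Big(h^\circ+\frac{x-h}\lambda,\ R^\circ\Big)\in\mathcal G.$$
If $\lambda=0$, the left side equals $(h,R)$. In both cases the averaged bound certifies $R-cH(T)$, where $c=(w^\circ-R^\circ)/\rho$. Theorem 2 completes the proof. ∎

**Corollary 2.** For every valid linear bound with $N=3$, every $k$ and every $\epsilon>0$, there is a ring network of capacity at least $1/\epsilon$ on which the $k$-letter extension of the bound certifies at most $\epsilon$.

*Proof.* We may assume $\eta_0\le1$. For $j=1,2$, let state $j$ have probability $\theta/2$ and $L$ slots of reliability $\eta_0$, all owned by sender $j$. The remaining state has no slots. Then $C=L\theta\eta_0^2/2$, and we choose $L$ so that $1/\epsilon\le C\le1/\epsilon+1$.

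With $\tau_j$ as in Corollary 1, we have $\min(\tau_1,\tau_2)\le\tau_1\tau_2$. This gives $\Pi(\mathcal N^k)/k\le(k-1)\theta C/2$. By Theorem 4, the $k$-letter rate is at most $(k-1)\theta C/2+cH(T)$, which tends to zero with $\theta$. ∎

## VII. Conclusion

On ring networks with one sufficiently small reliability, no valid convex averaged bound improves on the Lee–Chung theorem, whatever codes it uses. Yet on the three-node basic network that theorem gives zero, while pairing channel uses achieves a positive capacity. For general averaged bounds, we determined the number of terms needed for a given fraction of the capacity of $\mathcal A_D$ up to an additive constant.

These results fix the number of terms. A union of infinitely many bounds needs a separate argument, which we gave for [1] and for (2). Our definitions also exclude general constraints that tie the states together exactly, such as equality of distributions on unbounded alphabets, and the nested quantifiers of [10]. A unified theorem that approximates the capacity of all three-node ADMNs within a constant factor must lie outside both classes studied here.

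## Appendix

### A. Proof of Lemma 1

Condition on a value of $(Q,V)$. This fixes the slot set $\mathcal L$. Let $\mathcal L^j$ be the slots of sender $j$, and let $\mathcal E\subseteq\mathcal L$ be the random set of unerased slots. With entropies under this conditioning, define
$$g(F)=|F|-H(Z(F))\quad(F\subseteq\mathcal L),\qquad\kappa_j=|\mathcal L^j|-H(K(\mathcal L^j))\ge0.$$
The erasure pattern is independent of the other variables given $T$, and the key vectors $K(\mathcal L^j)$ are independent given $(Q,V)$. Averaging over $(Q,V,\mathcal E)$ therefore gives
$$I(V;Y_N|Q)\le\mathrm E\,g(\mathcal E),\qquad I(V;S|Q)=\mathrm E\sum_j\kappa_j.$$
It remains to prove, for each value of $(Q,V)$, that
$$\mathrm E_{\mathcal E}\,g(\mathcal E)\le\pi(\mathcal L)+\eta_{\max}\sum_j\kappa_j. \tag{11}$$

We first use the standard comparison with the Lovász extension [19]. For $e\notin F$, the increment $g(F\cup\{e\})-g(F)=1-H(Z(e)|Z(F))$ is nondecreasing in $F$. List $\mathcal L^j$ as $e_1,e_2,\ldots$ by decreasing reliability. For $F\subseteq\mathcal L^j$ and $G$ disjoint from $\mathcal L^j$, it follows that
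$$g(G\cup F)-g(G)\le\sum_{i:\,e_i\in F}\big[g(G\cup\{e_1,\ldots,e_i\})-g(G\cup\{e_1,\ldots,e_{i-1}\})\big].$$
Equality holds when $F$ is an initial segment of the list. The mean of the right side depends only on the probabilities of the events $e_i\in F$.

Take independent uniform $s_j\in[0,1]$, and put $F_j=\{e\in\mathcal L^j:\eta_e>s_j\}$. This is an initial segment that contains each $e$ with probability $\eta_e$. Replacing $\mathcal E\cap\mathcal L^j$ by $F_j$, one sender at a time, gives
$$\mathrm E_{\mathcal E}\,g(\mathcal E)\le\mathrm E\,g(F_1\cup\cdots\cup F_m).$$

Fix these sets. By cyclic symmetry, assume that $F_m$ is smallest. For $j<m$, the variables $Z(F_1),\ldots,Z(F_{j-1})$ and $X(F_j)$ are functions of $(X_i,S_i)_{i\le j}$. The keys $K(F_j)$ are part of $S_{j+1}$ and are independent of those pairs. Hence
$$H\big(Z(F_j)\,\big|\,Z(F_1),\ldots,Z(F_{j-1})\big)\ge H(K(F_j))\ge|F_j|-\kappa_j\mathbb 1\{F_j\ne\emptyset\}.$$
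Summing over $j<m$ yields
$$g(F_1\cup\cdots\cup F_m)\le\min_j|F_j|+\sum_j\kappa_j\mathbb 1\{F_j\ne\emptyset\}.$$
The first term has mean $\pi(\mathcal L)$ by (3), and $\mathrm P(F_j\ne\emptyset)\le\eta_{\max}$. This proves (11). ∎

### B. Proof of Proposition 1

*1) The conditions of [1, Theorem 1].* Codebook $j$ has a variable $U_j$, a set $\Gamma_j$ of indices, and a set $A_j\subseteq[1:j-1]$ of codebooks on which it is superposed. Index $i$ has rate $r_i\ge0$. Node $k$ compresses with the codebooks in $W_k$. Among the codebooks of earlier nodes, it decodes $D_k$ uniquely and $B_k$ nonuniquely. The sets $W_k$ are disjoint, as are the sets $\bar W_k=\Gamma_{W_k}\setminus\Gamma_{D_k}$, and
$$\Gamma_{A_j}\subseteq\Gamma_j,\qquad A_{W_k}\subseteq W_k\cup D_k,\qquad A_{D_k}\subseteq D_k,\qquad A_{B_k}\subseteq D_k\cup B_k.$$
The joint pmf is (9). The message is an independent source $M$ included in $Y_1$, its rate is $H(M)$, and $X_N=M$.

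Write $r(\Lambda)=\sum_{i\in\Lambda}r_i$ and $\sigma(G)=\sum_{j\in G}H(U_j|U_{A_j})$. After an application of the chain rule, the conditions at node $k$ are
$$r(\Lambda)<\sigma(G)-H(U_G|U_{(D_k\cup B_k)\setminus G},Y_k), \tag{12}$$
$$r(\Lambda)>\sum_{j\in J}I(U_j;U_{J[j]\cup D_k},Y_k|U_{A_j}). \tag{13}$$
In (12), $\Lambda\subseteq\Gamma_{D_k\cup B_k}$ is any set meeting $\Gamma_{D_k}$, and $G=\{j\in D_k\cup B_k:\Gamma_j\cap\Lambda\ne\emptyset\}$. In (13), $\Lambda\subseteq\bar W_k$ is any nonempty set, and $J=\{j\in W_k:\Gamma_j\subseteq\Lambda\cup\Gamma_{D_k}\}$.

We also require the right side of (13) to vanish for $\Lambda=\emptyset$. This is automatic if every codebook has an index chosen by its own node. It is implicit in [1], since without it a single codeword could cover an arbitrary source.

*2) Achievability.* Use one codebook $U_1=(M,\beta)$, with $W_1=D_N=\{1\}$ and the symbol maps from the proof of Theorem 1. The conditions become $H(M)<r_1<I(M,\beta;Y_N)$. They can be met whenever $H(M)<\Pi(\mathcal N)$.

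*3) A consequence of decoding.* Let $O$ be the set of codebooks in use with $\Gamma_j=\emptyset$, and put $O_l=O\cap W_l$. We have $A_O\subseteq O$. By the requirement for $\Lambda=\emptyset$, the variables $U_O$ can be drawn first, independently of $(M,T,S)$. Each $U_{W_l\setminus O}$ is then drawn from $(U_{O_l},U_{D_l},Y_l)$ with private randomness. Put $Q=(T,U_O)$.

Suppose that $D_k\not\subseteq O$. Define
$$G=(D_k\cup B_k)\setminus O,\qquad G_l=G\cap W_l,\qquad h_l=H(U_{G_l}|U_{O_l},U_{D_l},Y_l).$$
Taking $\Lambda=\Gamma_G$ in (12) gives
$$r(\Gamma_G)<\sigma(G)-H(U_G|Q,Y_k).$$

At node $l<k$, take $\Lambda=\Gamma_G\cap\bar W_l$ in (13). The set $J$ contains $J'=G_l\cup O_l$, and replacing $J$ by $J'$ can only lower the right side. Since $A_j\subseteq J'[j]\cup D_l$ for $j\in J'$, the chain rule gives
$$r(\Gamma_G\cap\bar W_l)\ge\sigma(J')-H(U_{J'}|U_{D_l},Y_l)\ge\sigma(G_l)-h_l.$$
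The last step uses $\sigma(O_l)\ge H(U_{O_l}|U_{D_l},Y_l)$. Summing over $l$ and comparing the two bounds on $r(\Gamma_G)$, we obtain
$$H(U_G|Q,Y_k)<\sum_{l<k}h_l\le H(U_G|Q,M,S). \tag{14}$$
The second inequality follows from the chain rule, because $h_l$ is also the entropy of $U_{G_l}$ given $(Q,M,S)$ and all auxiliary variables of earlier nodes.

*4) Converse.* For a sender $k$, the observation $Y_k$ is a function of $(Q,M,S)$, so (14) is impossible. Hence $D_k\subseteq O$ for every sender. It follows that the variables of different senders are independent given $Q$.

At node $N$, take $G$ as above, or $G=\emptyset$ if $D_N\subseteq O$, and put $V=(M,U_G)$. The Markov chain $M-(U_{D_N},Y_N)-X_N$ and the identity $X_N=M$ show that $(U_{D_N},Y_N)$ determines $M$. Therefore
$$H(V|Q,Y_N)=H(U_G|Q,Y_N)\le H(U_G|Q,M,S)=H(V|Q,S)-H(M),$$
where the inequality is (14), or is trivial if $G=\emptyset$.

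The variable $V$ consists of one component from each sender, so the pairs $(X_j,S_j)$ remain independent given $(Q,V)$. Lemma 1 now gives
$$H(M)\le I(V;Y_N|Q)-I(V;S|Q)\le\Pi(\mathcal N).\qquad∎$$
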